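\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Hardness of Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duman Keles, Wijewardena and Hegde showed that, under the Strong Exponential Time Hypothesis (SETH), self-attention cannot be computed or approximated in truly subquadratic time. We give a short proof of their lower bounds. It rests on one observation: the \emph{signs} of the outputs already decide the Orthogonal Vectors Problem. Neither softmax normalization nor a relative error below $1$ can change a sign, so neither has to be estimated. One gadget and one identity cover exponential, softmax, $\ell_2$ and sliding-window attention, with queries equal to keys and a single column of values.
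\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Self-attention \cite{vaswani} compares all pairs among $n$ tokens. Duman Keles, Wijewardena and Hegde \cite{dwh} proved that its quadratic cost is unavoidable under SETH, for several attention mechanisms and several notions of error. Their proof starts from the Orthogonal Vectors Problem (OVP), passes through three intermediate problems, and builds two gadgets. It then finds a separating threshold for each of ten combinations of mechanism and error. Later work reaches softmax attention more directly, but still has to estimate the size of a normalized output. This suggests a question:

\begin{quote}
\emph{How little of the output of self-attention is already hard to compute?}
\end{quote}

\paragraph{Our contributions.}
We show that the signs are enough, and deduce the four lower bounds that make up the main result of \cite{dwh} (Table~\ref{tab:summary}). As there, the bounds hold with $Q=K$, in dimension $\omega(\log n)$, and for every multiplicative error $\mu<1$. For the two unnormalized dot-product mechanisms they also hold for every additive error.

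The proof uses no intermediate problem and no bound on a softmax denominator. The threshold is always zero, and for multiplicative error the hard instance does not depend on $\mu$. The only external result is the standard reduction from satisfiability to OVP, on which \cite{dwh} also relies.

\begin{table}[h]
\centering
\caption{The lower bounds of \cite{dwh} and where they are proved here. The two entries in parentheses are side results in \cite{dwh}, for a restricted range of errors.}
\label{tab:summary}
\begin{tabular}{llccc}
\toprule
Self-attention & In \cite{dwh} & Exact & Multiplicative & Additive\\
\midrule
Exponential & Theorem 1 & Theorem \ref{thm:main} & Theorem \ref{thm:main} & Theorem \ref{thm:main}\\
Softmax & Theorem 2 & Theorem \ref{thm:main} & Theorem \ref{thm:main} & (Appendix \ref{app:add})\\
Sliding window & Theorem 3 & Theorem \ref{thm:window} & Theorem \ref{thm:window} & Theorem \ref{thm:window}\\
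$\ell_2$ & Theorem 4 & Theorem \ref{thm:main} & Theorem \ref{thm:main} & (Appendix \ref{app:add})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
For softmax attention the whole reduction fits in this paragraph. Given sets $A,B$ of $m$ binary vectors each, let $C\ge\ln(4m)$. Use the tokens $a\in A$ with value $0$, the tokens $-Cb$ for $b\in B$ with value $2$, and one zero token with value $-1$. The output at $a$ is
\[
\frac{2\sum_{b\in B}e^{-Ca^Tb}-1}{\text{a positive number}}.
\]
This is positive if $a$ is orthogonal to some $b\in B$, and negative otherwise. The same is true of any approximation with relative error below $1$.

For the other cases we move the last two kinds of tokens to corners of a cube centered at the origin. They then have equal norms, so the same calculation applies to $\ell_2$ attention. The move also multiplies the unnormalized dot-product output by a large factor, which absorbs additive error.

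\section{Related work}

\textbf{Hardness of attention.}
The closest earlier proof is that of Alman and Yu \cite{ay}. They show directly that one softmax unit, with input and output MLPs, solves OVP, and they note that this reproves the hardness of attention. The direct route from OVP, with scores that decay exponentially in $a^Tb$ and an extra zero vector, is due to them. Gupta et al.\ \cite{gupta} independently give reductions from OVP and from maximum inner product. Huang and Chen \cite{hc} reduce maximum inner product to a single attention call with $d$ value columns, followed by rounding.

Alman and Song \cite{as} prove hardness with small entries, using Rubinstein's theorem on approximate closest pairs \cite{rubinstein}. Haverbeck et al.\ \cite{haverbeck} extend this to all nontrivial error guarantees by comparing the true keys with dummy keys. Our reference token plays a similar role.

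These results concern softmax attention and are stated without the constraint $Q=K$. Each reads its answer from the magnitude of a normalized output, and so must control the normalization. What we add is the sign test, which removes that step, and a gadget on which all four mechanisms behave alike. We do not recover the small entries of \cite{as,haverbeck} or the low dimensions of \cite{gupta,hc}, which go beyond \cite{dwh}.

\textbf{Kernel sums.}
Backurs, Indyk and Schmidt \cite{bis} used a sharply peaked kernel to let one good pair outweigh all the others. That idea underlies both \cite{dwh} and this paper. Shah, Silwal and Xu \cite{ssx} give further reductions from OVP to Gaussian kernel computations. One of these, for a modified kernel matrix, uses a vector of mixed signs and an extra point at the origin.

\textbf{Fine-grained complexity.}
Encoding bits as $\pm1$ to equalize norms is folklore. Splitting an OVP instance into groups is also standard; see, for example, \cite{awy}.

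Refutations of SETH were announced in October 2026; see \cite{openai,mit}. They would make every statement that assumes SETH vacuously true, and we make no use of them. As Huang and Chen \cite{hc} point out, lower bounds for attention can be based on the hardness of OVP itself. We state ours in that stronger form. The proofs are unconditional reductions from OVP.

\section{Notations and Preliminaries}

We write $Q_i$ for row $i$ of a matrix $Q$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector.

\subsection{Background on Self-Attention}

An input consists of $Q\in\R^{n\times d_q}$ and $V\in\R^{n\times d_v}$. We call $Q_i$ a \emph{token} and $V_i$ its \emph{value}. Each token serves as both query and key; a lower bound for this case also applies when the two may differ. The output is $Y=h(S)V$, where $S_{ij}=f(Q_i,Q_j)$. The four mechanisms are:
\begin{itemize}
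\item \emph{Exponential:} $f(x,y)=e^{x^Ty}$ and $h(S)=S$.
\item \emph{Softmax:} $f(x,y)=e^{x^Ty}$, and $h$ divides each row by its sum.
\item \emph{$\ell_2$:} $f(x,y)=e^{-\gamma\|x-y\|^2}$ for a constant $\gamma\ne0$, and $h(S)=S$.
\item \emph{Sliding window} of width $w\le 2n$: $f(x,y)=e^{x^Ty}$, and $h$ sets to zero the entries with $|i-j|>w/2$.
\end{itemize}
The customary factor $1/\sqrt{d_q}$ can be absorbed by rescaling $Q$.

A matrix $\hat Y$ has \emph{multiplicative error} $\mu$ if $|\hat Y_{ij}-Y_{ij}|\le\mu|Y_{ij}|$ for all $i,j$. It has \emph{additive error} $\mu$ if $|\hat Y_{ij}-Y_{ij}|\le\mu$ for all $i,j$. Exact computation is the case $\mu=0$.

The parameters $d_q,d_v,w$ are functions of $n$, computable in $O(n)$ time. Our instances have one value column and token dimension $d\le d_q$, and are padded with zero columns to the required shape. Padding changes no score. It also need not be written down, since we can answer $0$ whenever the algorithm reads a padded entry.

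\subsection{SETH and OVP}

\begin{defn}[OVP]
The input is two lists $A,B$ of $m$ vectors in $\{0,1\}^d$. Call $a\in A$ \emph{matched} if $a^Tb=0$ for some $b\in B$. The task is to decide whether some $a\in A$ is matched.
\end{defn}

SETH \cite{ip} states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$-time algorithm. The \emph{Orthogonal Vectors Hypothesis} (OVH) states that for every $\delta>0$ there is a $c$ such that OVP with $d=\lceil c\log m\rceil$ has no $O(m^{2-\delta})$-time algorithm. By Williams's reduction \cite{williams} and the sparsification lemma \cite{ipz}, SETH implies OVH. Every theorem below therefore also holds under SETH.

\section{Hardness of Computing Self-Attention}

\subsection{The Vector Gadget}

Let $A,B$ be lists of at most $m$ vectors in $\{0,1\}^d$. Put $\kappa=2$ for the dot-product score and $\kappa=4\gamma$ for the $\ell_2$ score, and fix an integer $C$ with $\kappa C\ge\ln(4m)$. For $b\in\{0,1\}^d$ define
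\[
\bar b=C(\mathbf 1-2b)\in\{-C,C\}^d .
\]
The gadget $G(A,B)$ is the input with the following $|A|+|B|+1$ tokens.
\begin{center}
\begin{tabular}{lr}
\toprule
Token & Value\\
\midrule
$a$, for each $a\in A$ & $0$\\
$\bar b$, for each $b\in B$ & $2$\\
the reference token $\bar 0=C\mathbf 1$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
A subscript $a$ denotes the row belonging to the token $a$.

\begin{lemma}\label{lem:sign}
In $G(A,B)$, we have $(SV)_a\ge f(a,\bar 0)$ if $a$ is matched, and $(SV)_a\le-\frac12f(a,\bar 0)$ otherwise.
\end{lemma}

\begin{proof}
We have $a^T\bar b=a^T\bar 0-2Ca^Tb$. Since $\|\bar b\|=\|\bar 0\|$, it follows that $\|a-\bar b\|^2=\|a-\bar 0\|^2+4Ca^Tb$. So both scores satisfy $f(a,\bar b)=f(a,\bar 0)\,e^{-\kappa Ca^Tb}$, and
\begin{equation}\label{eq:identity}
(SV)_a=f(a,\bar 0)\,(2\sigma_a-1),\qquad\text{where }\ \sigma_a=\sum_{b\in B}e^{-\kappa Ca^Tb}.
\end{equation}
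If $a$ is matched, one term of the sum equals $1$, so $\sigma_a\ge1$. Otherwise every $a^Tb$ is at least $1$, so $\sigma_a\le me^{-\kappa C}\le\frac14$.
\end{proof}

\subsection{Hardness of Exponential, Softmax and $\ell_2$ Self-Attention}

\begin{theorem}\label{thm:main}
Assume OVH, and let $d_q=\omega(\log n)$ and $\epsilon>0$. No $O(n^{2-\epsilon})$-time algorithm computes
\begin{enumerate}
\item exponential, softmax or $\ell_2$ self-attention with multiplicative error $\mu$, for any given $0\le\mu<1$; or
\item exponential self-attention with additive error $\mu$, for any given $\mu\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose there is such an algorithm, with $\epsilon<1$ without loss of generality. Fix any $c$, and take an OVP instance with $d=\lceil c\log m\rceil$. We may assume $0\notin A$, since otherwise the answer is yes. Run the algorithm on $G(A,B)$. Here $n=2m+1$, and $d\le d_q$ for large $m$.

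The map $h$ multiplies each row by a positive number. By Lemma~\ref{lem:sign}, $Y_a$ is therefore positive if $a$ is matched and negative otherwise. The computed $\hat Y_a$ has the same sign provided that
\[
|\hat Y_a-Y_a|<|Y_a|.
\]
In case 1 this holds because $\mu<1$. In case 2, choose $C$ so that also $e^C>2\mu$. As $a\neq0$, the lemma gives $|Y_a|\ge\frac12e^{Ca^T\mathbf 1}\ge\frac12e^C>\mu$.

Reading the signs thus solves OVP in time $O(md+m^{2-\epsilon})=O(m^{2-\epsilon})$. Since $c$ was arbitrary, this contradicts OVH.
\end{proof}

\paragraph{Remark.}
The statements in \cite{dwh} allow arbitrary real values, but the hard instances there use only $0$ and $1$. Appendix~\ref{app:01} shows that our gadget gives this refinement too.

\subsection{Hardness of Sliding Window Self-Attention}

\begin{theorem}\label{thm:window}
Assume OVH, and let $d_q=\omega(\log w)$ and $\epsilon>0$. Consider sliding-window self-attention with any given multiplicative error $\mu<1$ or additive error $\mu\ge0$.
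\begin{enumerate}
\item If $w\ge n^\alpha$ for a constant $\alpha>0$ and all large $n$, there is no $O(nw^{1-\epsilon})$-time algorithm.
\item For every $w=w(n)$, there is no $O((nw)^{1-\epsilon})$-time algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\epsilon<1$. For part 1, take the OVP instance and $C$ as in Theorem~\ref{thm:main}, and let $n=m$ be large enough that $w\ge10$ and $d\le d_q$. Split each of $A$ and $B$ into $O(m/w)$ groups of size at most $w/5$. Each of the $O(m^2/w^2)$ pairs of groups gives a gadget with at most $2w/5+1\le w/2$ tokens.

In a sequence of length $n$, place as many gadgets as fit, starting at positions $1,w+1,2w+1,\dots$. Fill the other positions with zero tokens of value $0$. Positions in the same gadget are less than $w/2$ apart, and positions in different gadgets are more than $w/2$ apart. So each token $a$ receives exactly the exponential attention output of its own gadget. As in Theorem~\ref{thm:main}, the sign of $\hat Y_a$ tells whether $a$ is matched within that pair of groups.

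One sequence holds at least $\max(1,\lfloor m/w\rfloor)$ gadgets, so $O(m/w)$ calls cover all pairs. The total time is
\[
O(m/w)\cdot O(md+mw^{1-\epsilon})=O(m^{2-\alpha\epsilon}),
\]
which contradicts OVH.

For part 2, the algorithm must write $n$ outputs, so $(nw)^{1-\epsilon}=\Omega(n)$. Hence $w\ge n^\epsilon$ for large $n$. Since $(nw)^{1-\epsilon}\le nw^{1-\epsilon}$, part 1 applies.
\end{proof}

\paragraph{Remark.}
Theorem 3 of \cite{dwh} appears in two forms. Its Appendix B states and proves the bound $(nw)^{1-\epsilon}$, which is part 2. Its main text states $nw^{1-\epsilon}$. Part 1 rules out that running time as a function of $n$ and $w$, and does so along every prescribed window size $w=n^{\Omega(1)}$. Neither the argument in \cite{dwh} nor ours gives the sharper form along a prescribed window size $w=n^{o(1)}$.

\section{Conclusions}

The lower bounds of \cite{dwh} all follow from identity~\eqref{eq:identity}, which writes an attention output as a positive number times a test for orthogonality. In particular, the multiplicative bound holds for any normalization that rescales rows by positive numbers. Our tokens have entries of size $\Theta(\log n)$. It would be interesting to know whether an equally short argument reaches the small-entry regime of \cite{as,haverbeck}.

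\appendix
\section*{Appendix}

Nothing below is needed for Theorems~\ref{thm:main} and~\ref{thm:window}.

\section{Discussion of Zero--One Values}\label{app:01}

Both theorems remain true for algorithms that accept only values in $\{0,1\}$. Write $V=2U-R$, where $U$ is the indicator vector of the tokens coming from $B$, and $R$ is that of the reference tokens. Replace each call by two calls on the same tokens, with values $U$ and $R$. By the proof of Lemma~\ref{lem:sign}, the exact outputs at $a$ are $Y^U_a=\rho_a\sigma_a$ and $Y^R_a=\rho_a$ for some $\rho_a>0$.

For multiplicative error, put $L=(1+\mu)/(1-\mu)$ and choose $C$ so that also $e^{\kappa C}>mL^2$. The ratio $\hat Y^U_a/\hat Y^R_a$ lies in $[\sigma_a/L,\,L\sigma_a]$. It is at least $1/L$ if $a$ is matched, and at most $Lme^{-\kappa C}<1/L$ otherwise.

For additive error, $2\hat Y^U-\hat Y^R$ is within $3\mu$ of $Y$ in every entry. The original proofs then apply with $3\mu$ in place of $\mu$.

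\section{Discussion of Additive Approximation}\label{app:add}

Appendix G of \cite{dwh} also considers very small additive errors: $\mu\le n^{-3d_q}e^{-3d_q^2}$ for softmax attention, and $\mu\le(n+2)^{-2d_q}$ for $\ell_2$ attention with $\gamma>0$. The gadget gives both lower bounds with bounded values. As before, $d=\lceil c\log m\rceil$ and $0\notin A$.

\paragraph{Softmax.}
Every constant $\mu<1/2$ is hard, even with values in $\{0,1\}$. This is the threshold established in \cite{haverbeck}. Fix a positive integer $r$ with $r/(r+2)>2\mu$, and repeat every vector of $B$ exactly $r$ times. Use the values $U$, and take $C\ge1+\ln m$. The tokens from $A$ contribute at most $me^{a^T\mathbf 1}\le e^{Ca^T\mathbf 1}=f(a,\bar 0)$ to the sum of row $a$. Hence
\[
\frac{\sigma_a}{\sigma_a+2}\le Y_a\le\sigma_a .
\]
If $a$ is matched, then $\sigma_a\ge r$ and $Y_a\ge r/(r+2)$. Otherwise $Y_a\le rme^{-2C}\le r/m$. For large $m$ the gap exceeds $2\mu$, so one call with $n=(r+1)m+1$ solves OVP.

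\paragraph{The $\ell_2$ score.}
Replace each token $a$ by $2Ca$, and let $C$ be the least positive integer with $8\gamma C^2\ge\ln(4m)$. Then $\|2Ca-\bar b\|^2=C^2d+8C^2a^Tb$, so
\[
Y_a=e^{-\gamma C^2d}\Big(2\sum_{b\in B}e^{-8\gamma C^2a^Tb}-1\Big).
\]
As in Lemma~\ref{lem:sign}, the sign of $Y_a$ tells whether $a$ is matched, and $|Y_a|\ge\frac12e^{-\gamma C^2d}=e^{-O(\log^2n)}$. For large $n$ this exceeds $(n+2)^{-2d_q}=e^{-\omega(\log^2n)}$, so the error cannot change the sign.

\end{document}
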